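\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage{natbib}

\newtheorem{teo}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{defi}{Definition}[section]
\newtheorem{oss}{Remark}[section]
\def\R{\mathbb{R}}
\def\one{\mathbf{1}}
\def\F{\mathcal{F}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}

\title{A Cube-Root Limit on the Stability of Spectral Topic Recovery}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Spectral methods such as SVTD read the $k$ topics of a topic model from the joint eigenvalues of the whitened slices of its third moment. We determine, up to logarithmic factors, how far the topics can move when these slices are perturbed by $\epsilon$ in spectral norm. If the topics are at least $\Delta$ apart, the worst-case displacement has order $\epsilon\,(1+\min\{k^{1/3},\,k\epsilon^2/\Delta^2\})$. The lower bound comes from an explicit pair of models with uniform weights and identical first and second moments, so it applies to every algorithm. The upper bound holds for every vocabulary size and every norm on the topics. In particular, the worst-case spectral variation constant for arbitrarily many commuting Hermitian $k\times k$ matrices is $k^{1/3}$, up to a factor $\log^2 k$.
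\end{abstract}

\section{Introduction}

Many latent variable models can be learned from their first three moments \citep{AGHKT}. A common route is simultaneous diagonalization. The second moment is used to turn the slices of the third into commuting symmetric $k\times k$ matrices, where $k$ is the number of hidden states, and the parameters appear as their joint eigenvalues \citep{AHK}. In a topic model there is one matrix for each word, and its eigenvalues are the probabilities of that word under the $k$ topics.

The algorithm SVTD of \citet{RCG} is motivated by the stability of these values: by Weyl's inequality, an error $\epsilon$ in a slice moves them by at most $\epsilon$. To assemble the topics, however, one must also decide which eigenvalue of one word goes with which eigenvalue of another. SVTD does this through a word $r$ whose probabilities under different topics differ by at least $\alpha_r>0$, and its error bound grows like $1/\alpha_r$. Its authors ask for a method without this separation condition, and for a perturbation theorem without the gaps. We study how good such a theorem can be, for any method, when the slices are controlled in the norm of Weyl's inequality.

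Several earlier results avoid eigenvalue gaps. \citet{HK} bound the off-diagonal residual of randomized joint diagonalization, and \citet{AY} prove gap-free bounds for orthogonally decomposable tensors, which in our setting requires whitening all three modes. The closest results come from matrix analysis. \citet{BDM} matched the eigenvalues of two normal matrices, that is, of two commuting Hermitian pairs, within a universal multiple of their distance in spectral norm. The extensions to longer tuples \citep{MPR,Pryde} have constants that depend on the number of matrices, and a topic model of rank $k$ has $k$ linearly independent slices. In Frobenius norm, the Hoffman--Wielandt theorem extends to tuples of any length \citep{BB,Elsner}; under our hypothesis it gives Euclidean error $O(k\epsilon)$. To our knowledge, the correct dependence on $k$ had not been determined.

This paper makes three contributions.
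\begin{itemize}
\item We construct two topic models with the same first two moments whose slices differ by $O(k^{-1/3})$, although one topic of the first is at constant total variation distance from every topic of the second. So no gap-free bound can lose less than a factor of order $k^{1/3}$.
\item We prove a gap-free bound that loses $O(k^{1/3}\log^2k)$, in every norm and for every vocabulary size. We also show that only a few topics can suffer a large error.
\item We find, up to logarithmic factors, the whole trade-off between separation and error. The distance $\Delta$ between topics starts to help at $\Delta\approx k^{1/3}\epsilon$, and it restores an error of order $\epsilon$ at $\Delta\approx k^{1/2}\epsilon$.
\end{itemize}

Section \ref{sec:model} fixes the notation, Section \ref{sec:core} gives the construction, Section \ref{sec:pert} states the upper bounds, and Section \ref{sec:concl} lists open questions. The upper bounds are proved in the Appendix.

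\section{The Single Topic Model}\label{sec:model}

A model with $n$ words and $k\ge2$ topics is a pair $(M,\Omega)$. The columns $\mu_j$ of $M\in\R^{n\times k}$ are probability vectors, called the topics, and $\Omega=(\omega_j)$ is a vector of positive weights with sum one. We assume that $M$ has rank $k$. A document picks topic $j$ with probability $\omega_j$ and draws its words independently from $\mu_j$. The first two moments, and the contraction of the third with $\eta\in\R^n$, are
$$
M_1=M\Omega,\qquad M_2=M\diag(\Omega)M',\qquad M_3(\eta)=M\diag(\Omega)\diag(M'\eta)M',
$$
where a prime on a matrix or vector denotes the transpose.

Choose $E\in\R^{n\times k}$ with $EE'=M_2$, and let $E^\star$ be its pseudoinverse. Then $O=E^\star M\diag(\Omega)^{1/2}$ is orthogonal, and the \emph{whitened slices} are
\begin{equation}\label{eq:H}
H(\eta):=E^\star M_3(\eta)(E^\star)'=O\diag(M'\eta)O'.
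\end{equation}
SVTD works with the matrices $H_i=H(e_i)$. It deletes word $i$ before computing $H_i$, which gives the same matrix whenever $M$ keeps rank $k$ after that deletion.

We write $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms. Topics are compared in an arbitrary norm $|\cdot|$ on $\R^n$, with dual norm $|\cdot|_*$, and $|\cdot|_p$ is the $\ell_p$ norm.

\begin{defi}[Closeness, error and separation]
Two models $(M,\Omega)$ and $(\tilde M,\tilde\Omega)$ with $k$ topics are \emph{$\epsilon$-close} if, for some choice of $E$ and $\tilde E$,
$$
\|H(\eta)-\tilde H(\eta)\|\le\epsilon\,|\eta|_*\qquad\text{for all }\eta\in\R^n.
$$
With $\pi$ ranging over the permutations of the topics, we set
$$
d(M,\tilde M)=\min_\pi\max_j|\mu_j-\tilde\mu_{\pi(j)}|,\qquad \Delta(M)=\min_{i\ne j}|\mu_i-\mu_j|.
$$
\end{defi}

\begin{oss}[On the choice of norm]\rm
For $\ell_\infty$, closeness says that $\|H_i-\tilde H_i\|\le\epsilon$ for every word $i$. Each row of $M$ then agrees with the same row of $\tilde M$ within $\epsilon$, once both are sorted. For $\ell_2$, closeness bounds the spectral norm of the $n\times k\times k$ tensor $H-\tilde H$. For $\ell_1$, the distance between topics is twice their total variation distance. In every $\ell_p$ norm we have $\Delta(M)\ge\alpha_r$ for all words $r$, and $\Delta(M)$ is positive even if every $\alpha_r$ vanishes.
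\end{oss}

\section{The Core Construction}\label{sec:core}

It is well known that two moments do not identify a topic model. With uniform weights, replacing $M$ by $MQ'$ preserves $M_1$ and $M_2$ whenever $Q$ is orthogonal and $Q\one=\one$. We will take $Q$ to be a cyclic shift along a chain of unit vectors. The first vector is a single topic, and each of the others is spread over a block of $q^2$ topics. The spreading makes each step of the shift almost invisible in the slices, while the single topic is carried along the whole chain.

\begin{teo}\label{teo:lower}
Let $q\ge3$ and $1\le L\le q$ be integers with $Lq^2<k$. Let $n\ge2k+2$ be a power of two, and let $|\cdot|=|\cdot|_p$ with $1\le p\le\infty$. There are a number $c>0$ and two models of rank $k$, with uniform weights and the same $M_1$ and $M_2$, such that:
\begin{enumerate}
\item the models are $7c$-close, with $E=\tilde E$;
\item $\Delta(M)\ge cq/2$ and $\Delta(\tilde M)\ge cq/2$;
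\item one topic of $M$ is at distance at least $cL/2$ from every topic of $\tilde M$.
\end{enumerate}
For $p=1$ one can take $c=1/(8q)$.
\end{teo}

For instance, take $p=1$, $L=q$ and $k=q^3+1$. The models are $(1/q)$-close, the topics within each are $1/16$ apart, and still $d(M,\tilde M)\ge1/16$.

\begin{proof}
\emph{The rotation.} Index the topics by $0,\dots,k-1$, and choose disjoint blocks $B_1,\dots,B_L\subset\{1,\dots,k-1\}$ of size $q^2$. Let $v_0=e_0$. For $t\ge1$, let $v_t$ be supported on $B_t$, with $(q^2+q)/2$ entries equal to $1/q$ and the others equal to $-1/q$. The vectors $v_0,\dots,v_L$ are orthonormal, and $\one'v_t=1$ for all $t$. Let $P$ be the orthogonal projection onto their span. Define $Q$ by
$$
Qv_t=v_{t+1}\quad(0\le t<L),\qquad Qv_L=v_0,\qquad Q=I\ \text{ on }\ker P.
$$
Then $Q$ is orthogonal and $Q\one=\one$.

\emph{The features.} Let $s\in\R^k$ equal $t$ on $B_t$ and $0$ outside the blocks. Since $s'v_t=t$ for $0\le t\le L$,
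\begin{equation}\label{eq:Qs}
Qs=s+Le_0-(v_1+\dots+v_L).
\end{equation}
Put $G=q(I-P)+P$, an invertible symmetric matrix, and
$$
F=\begin{pmatrix}s'\\ G\end{pmatrix}\in\R^{(k+1)\times k},\qquad
\tilde F=FQ'=\begin{pmatrix}(Qs)'\\ q(I-P)+PQ'\end{pmatrix}.
$$
For $j\ne0$, the entries in row $j$ of $P$ are at most $1/q^2$ in absolute value, and those of $PQ'$ are at most $1/q$. So row $j$ of the lower block of $F$, and of $\tilde F$, differs from $qe_j'$ by at most $2/q$ in each entry. Hence two columns with different indices, each taken from $F$ or $\tilde F$, are at $\ell_\infty$ distance at least $q-4/q\ge q/2$. By \eqref{eq:Qs}, the two columns of index $0$ differ by $L$ in their first entry.

The columns of $P$ and $PQ'$ have $\ell_1$ norm at most one, except for $PQ'e_0=v_L$, which has $\ell_1$ norm $q$. As $(I-P)e_0=0$, every column of $F$ and $\tilde F$ has $\ell_1$ norm at most $(q+1)+(2q+1)\le4q$.

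\emph{The topics.} We need a matrix $J\in\R^{n\times(k+1)}$ with zero column sums such that
\begin{equation}\label{eq:J}
|\xi|_\infty\le|J\xi|_p\le|\xi|_2\qquad\text{for all }\xi\in\R^{k+1}.
\end{equation}
For $p\le2$, take $k+1$ nonconstant columns of the Walsh--Hadamard matrix of order $n$, multiplied by $n^{-1/p}$. Then \eqref{eq:J} follows from orthogonality and the monotonicity of $p$-means. For $p>2$, take the columns $2^{-1/p}(e_{2j-1}-e_{2j})$, so that $|J\xi|_p=|\xi|_p$. Set
$$
c=\frac1{8qn\max_{i,j}|J_{ij}|},\qquad M=\frac1n\one\one'+cJF,\qquad \tilde M=MQ'=\frac1n\one\one'+cJ\tilde F.
$$
The columns sum to one and all entries lie in $[\frac1{2n},\frac3{2n}]$. If $Ma=0$, summing the coordinates gives $\one'a=0$, hence $Fa=0$ and $a=0$. So both matrices have rank $k$. With uniform weights they have the same $M_1$ and $M_2$. Statements 2 and 3 follow from the distances between the columns of $F$ and $\tilde F$ and the left side of \eqref{eq:J}.

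\emph{The slices.} Take $E=\tilde E=M/\sqrt k$. Then $O=I$ and $\tilde O=Q'$, so
$$
H(\eta)-\tilde H(\eta)=Q'D(M'\eta),\qquad\text{where}\quad D(a):=Q\diag(a)-\diag(Qa)Q.
$$
The map $D$ is linear and $D(\one)=0$. We bound it on the two parts of $F$.

The matrix $Q\diag(s)-\diag(s+Le_0)Q$ sends $v_t$ to $-v_{t+1}$ for $t<L$, and it sends $v_L$ to $0$. It also vanishes on $\ker P$, because $\ker P$ is invariant under $\diag(s)$ and orthogonal to $e_0$. Its norm is therefore one, and \eqref{eq:Qs} gives $\|D(s)\|\le1+1/q\le2$.

Next let $a=G\zeta$ with $|\zeta|_2\le1$. Then $|a_0|\le1$ and $|a|_2\le q$. The $v_t$ have disjoint supports, so
$$
\|\diag(a)P\|=\max_t|\diag(a)v_t|_2\le1.
$$
Since $Q-I=(Q-I)P=P(Q-I)$, it follows that $\|Q\diag(a)-\diag(a)Q\|\le4$. Also $a-Qa=(I-Q)P\zeta$ has Euclidean norm at most $2$. Hence $\|D(a)\|\le6$.

Together these give $\|D(F'\xi)\|\le\sqrt{40}\,|\xi|_2\le7|\xi|_2$ for all $\xi$. Finally, $M'\eta$ is a multiple of $\one$ plus $cF'J'\eta$, and $|J'\eta|_2\le|\eta|_*$ by the right side of \eqref{eq:J}. This proves statement 1.
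\end{proof}

\begin{oss}[On the generality of the lower bound]\rm
The moments of the second model are exact data for that model. For the first model they are data with exact $M_1$ and $M_2$ and with slice error at most $7c$. Whatever an algorithm returns on this input, its error is at least $cL/4$ for one of the two models. The deletion of a word in SVTD changes nothing, since for both choices of $J$ no coordinate vector lies in the span of $\one$ and the columns of $J$. Merely requiring $\alpha_r>0$ does not help either: an arbitrarily small generic change of $M$, with $\tilde M=MQ'$, gives this property to both models.
\end{oss}

\section{Perturbation Analysis}\label{sec:pert}

We now show that the construction is optimal up to logarithmic factors. In this section $A_0$ denotes a sufficiently large absolute constant.

\begin{teo}\label{teo:upper}
If two models with $k$ topics are $\epsilon$-close, for any $n$ and any norm, then
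\begin{align}
d(M,\tilde M)&\le A_0\,\epsilon\,k^{1/3}\log^2(2k),\label{eq:up1}\\
d(M,\tilde M)&\le\epsilon+A_0\,\frac{k\,\epsilon^3}{\Delta(M)^2}\,\log^6(2k).\label{eq:up2}
\end{align}
\end{teo}

In Theorem \ref{teo:lower} a single topic moves far. The next result shows that large errors are always confined to a small part of the topics.

\begin{teo}\label{teo:most}
Under the same hypothesis, for every $R>0$, all but at most $A_0\,k\log^6(2k)/R^2$ topics of $M$ can be matched to distinct topics of $\tilde M$ at distance at most $R\epsilon$.
\end{teo}

For $\tau>0$, let $\Lambda(k,\tau)$ be the supremum of $d(M,\tilde M)/\epsilon$ over all $n$, all norms, all $\epsilon>0$, and all $\epsilon$-close pairs of models with $k$ topics and $\Delta(M)\ge\tau\epsilon$.

\begin{cor}\label{cor:main}
For all $k\ge2$ and $\tau>0$,
$$
\frac1{A_0}\ \le\ \frac{\Lambda(k,\tau)}{1+\min\{k^{1/3},\,k/\tau^2\}}\ \le\ A_0\log^6(2k).
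$$
The lower bound remains true if only the $\ell_p$ norms, for any one fixed $p$, are allowed.
\end{cor}

\begin{proof}
The upper bound is Theorem \ref{teo:upper}. To see that $\Lambda\ge1$, take $M$ with positive entries and add the same small zero-sum vector, of norm $\epsilon$, to every topic. Choosing $O=\tilde O=I$ shows that the models are $\epsilon$-close. The average of the topics has moved by $\epsilon$, so $d\ge\epsilon$.

Now let $q=\lceil\max\{3,k^{1/3},14\tau\}\rceil$ and $L=\lfloor(k-1)/q^2\rfloor\le q$. If $L=0$, then $k/q^2\le1\le\Lambda$. Otherwise $k\le2Lq^2$, and Theorem \ref{teo:lower} with $\epsilon=7c$ gives $\Lambda\ge L/14\ge k/(28q^2)$. In both cases the claim follows from $q=O(\max\{k^{1/3},\tau\})$.
\end{proof}

\begin{oss}[Commuting matrices]\rm
The proofs of Theorems \ref{teo:upper} and \ref{teo:most} use only the last expression in \eqref{eq:H}, and they are unchanged if $O$ is unitary. Both theorems therefore hold for the joint eigenvalues of any two commuting $n$-tuples of Hermitian $k\times k$ matrices.
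\end{oss}

\begin{oss}[Noisy slices]\rm
Estimated slices need not commute. Suppose that they are within $\epsilon$ of the true ones, and return any model whose slices are within $\epsilon$ of the estimate. This model is $2\epsilon$-close to the true one, so Theorem \ref{teo:upper} bounds its error without $\alpha_r$ and without any gap in the spectrum of $M_2$. We do not claim that this estimator is efficient.

Our hypothesis differs from that of \citet{RCG}, who bound the raw moments in Frobenius norm. If $M_2$ is exact and the norm is $\ell_2$, their hypothesis implies ours with $\epsilon=\|\tilde M_3-M_3\|_F/\sigma_k(M_2)$. Our lower bound concerns worst-case errors in spectral norm, and is not a statement about Frobenius errors or sample size.
\end{oss}

\begin{oss}[Ideas behind the proof]\rm
We cut the set of all $2k$ topics repeatedly by hyperplanes. Take $\epsilon=1$, let $R$ be the target error, and ignore logarithms. A sequence of $\nu$ cuts disturbs the change of basis $O'\tilde O$ by about $\sqrt\nu/R$. A protruding group of fewer than $R$ topics need not be cut, because it is separated from the rest by an empty slab and can be handled by counting dimensions. So about $k/R$ cuts suffice, and the condition $\sqrt{k/R}<R$ gives the cube root.

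The combination of Hall's theorem with a Sylvester equation is that of \citet{BDM}. The overlapping cuts are modelled on the data structure of \citet{Indyk}, and the square-root accounting on the quantum simulation of decision trees \citep{LL,BT}. The halving in Lemma \ref{lem:iso} is the argument used for inclusion--exclusion and population recovery by \citet{KLS} and \citet{WY}.
\end{oss}

\section{Conclusion and Future Work}\label{sec:concl}

The eigenvalues of each slice are stable, but the topics assembled from them can be less stable by a factor $k^{1/3}$, and up to logarithms this is the worst case. Three questions remain open. The first is whether the logarithms in Corollary \ref{cor:main} can be removed. The second is whether $R^2$ can be replaced by $R^3$ in Theorem \ref{teo:most}, as the construction suggests. The third is whether an algorithm with the running time of SVTD can attain the bounds of Theorem \ref{teo:upper}.

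\appendix
\section*{Appendix}
\section{Proofs for Section \ref{sec:pert}}

\subsection{Notation and three lemmas}

Rescale the norm so that $\epsilon=1$, and put $h=\lceil\log_2(2k)\rceil$. Let $X$ and $Y$ be disjoint sets indexing the topics of $M$ and $\tilde M$. The elements of $Z=X\cup Y$ are called \emph{points}, and $\mu_z$ is the topic indexed by $z$. Let $\F$ be the set of functions $z\mapsto\eta'\mu_z$ with $|\eta|_*\le1$. It is closed under negation, and
$$
\dist(z,z'):=|\mu_z-\mu_{z'}|=\max_{f\in\F}\,(f(z')-f(z)).
$$
We identify a function on $Z$ with a diagonal matrix, and write $[f,W]=fW-Wf$. Put
$$
U=O'\tilde O,\qquad W=\begin{pmatrix}0&U\\U'&0\end{pmatrix}\in\R^{Z\times Z}.
$$
Since $O'(H(\eta)-\tilde H(\eta))\tilde O=\diag(M'\eta)U-U\diag(\tilde M'\eta)$, the hypothesis becomes
\begin{equation}\label{eq:comm}
\|[f,W]\|\le1\qquad\text{for all }f\in\F.
\end{equation}
In particular $|W_{z,z'}|\dist(z,z')\le1$.

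For $S,T\subset Z$, let $u(S,T)=\|W_{S,T}\|$ be the norm of the corresponding submatrix. This function is symmetric and monotone, and
\begin{equation}\label{eq:sub}
u(S,T_1\cup T_2)^2\le u(S,T_1)^2+u(S,T_2)^2.
\end{equation}
A set is \emph{balanced} if it has equally many points in $X$ and in $Y$.

\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item[(a)] If $f\in\F$ satisfies $f\ge t+w$ on $S$ and $f\le t$ on $T$, with $w>0$, then $u(S,T)\le1/w$.
\item[(b)] If $S\subset X$ and $T\subset Y$, then $W_{S,T}$ has at least $\#S+\#T-k$ singular values equal to one.
\item[(c)] If $u(V,Z\setminus V)<1$, then $V$ is balanced.
\end{enumerate}
\end{lemma}

\begin{proof}
Comparing entries shows that
$$
W_{S,T}=\int_0^\infty e^{-\lambda(f-t)|_S}\,[f,W]_{S,T}\,e^{\lambda(f-t)|_T}\,d\lambda.
$$
The integrand has norm at most $e^{-\lambda w}$, which gives (a). For (b), the subspaces $\R^S$ and $U\R^T$ of $\R^X$ meet in dimension at least $\#S+\#T-k$. For (c), apply (b) to $V\cap X$ and $Y\setminus V$ to get $\#(V\cap X)\le\#(V\cap Y)$, and to $X\setminus V$ and $V\cap Y$ to get the reverse inequality.
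\end{proof}

A set \emph{separates} two points if it contains exactly one of them. The \emph{atoms} of a family of subsets of $V_0$ are the classes of points of $V_0$ that no member of the family separates.

\begin{lemma}[Isolation]\label{lem:iso}
Let $u(V_0,Z\setminus V_0)\le1/2$. Consider a family of sets $K\subset V_0$, each satisfying $u(K,V_0\setminus K)\le1/(2\sqrt h)$. Then all its atoms are balanced.
\end{lemma}

\begin{proof}
Suppose that some atom is unbalanced, and start with $V=V_0$. While $V$ contains two unbalanced atoms, choose a set $K$ separating them. Replace $V$ by whichever of $V\cap K$ and $V\setminus K$ has fewer unbalanced atoms, breaking ties arbitrarily. Their number stays positive and is at least halved. After at most $h$ steps, $V$ is a union of atoms of which exactly one is unbalanced, so $V$ is unbalanced.

The complement of $V$ is the union of $Z\setminus V_0$ and at most $h$ discarded sets. By \eqref{eq:sub}, $u(V,Z\setminus V)^2\le1/4+h/(4h)<1$. This contradicts Lemma \ref{lem:basic}(c).
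\end{proof}

The main tool is the following lemma, proved in Section \ref{app:cover}. Given an indexed family of sets, called \emph{cells}, a point is \emph{shared} if it lies in more than one cell. Given also $\rho\ge1$, a set is \emph{substantial} if it has at least $\rho$ points or contains a shared point.

\begin{lemma}[Covering]\label{lem:cover}
There is an absolute constant $A\ge1$ with the following property. Let $Z_0\subset Z$ have $N\ge1$ points, and let $\rho\ge1$, $w>0$, $r\ge4hw$ and $R=5hr$. Then $Z_0$ is the union of a finite family of cells such that:
\begin{enumerate}
\item[(i)] For every cell $C$, every $f\in\F$ and every $a\in\R$, the sets $C\cap\{f\le a\}$ and $C\cap\{f\ge a+R\}$ are not both substantial.
\item[(ii)] If $S,T\subset Z_0$ and no cell meets both, then $W_{S,T}=\Gamma_1+\Gamma_2$ with
$$
\|\Gamma_1\|\le\frac{Ah}w,\qquad
\|\Gamma_2\|\le\frac Ar\sqrt{hN\Big(\frac1\rho+\frac{hw}r\Big)},\qquad
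\|\Gamma_2\|_F\le\frac{3h\sqrt N}r.
$$
\end{enumerate}
\end{lemma}

For $\rho=1$, statement (i) says that every cell has diameter less than $R$.

\subsection{Proof of Theorem \ref{teo:upper}}

\subsubsection*{The bound without separation}

Apply Lemma \ref{lem:cover} to $Z_0=Z$ with
$$
w=8Ah,\qquad r=A_1hk^{1/3},\qquad\rho=r/w.
$$
Since $h=O(k^{1/3})$, we have $r\ge4hw$ when the absolute constant $A_1$ is large. Then $\|\Gamma_1\|\le1/8$, and
$$
\|\Gamma_2\|\le A\sqrt{4kh^2w/r^3}=A\sqrt{32A/A_1^3}\le1/8
$$
for $A_1$ large. Thus
\begin{equation}\label{eq:quarter}
u(S,T)\le1/4\qquad\text{whenever no cell meets both $S$ and $T$.}
\end{equation}
A \emph{cap} of a cell $C$ is a set $K\subset C$ without shared points such that, for some $f\in\F$ and $t\in\R$, we have $f\ge t+w$ on $K$ and $f\le t$ on $C\setminus K$. Divide each cell into the atoms of its family of caps. An atom is \emph{outer} if it lies in a cap. The points of $C$ that lie in no cap, if there are any, form one further atom. A point of an outer atom belongs to only one cell, so the outer atoms are pairwise disjoint.

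\emph{Step 1: every atom has diameter at most $3R$.} Let $z,z'\in C$ and $f\in\F$ satisfy $f(z')-f(z)>3R$, and put $a=f(z)+R$. By (i), one of $C\cap\{f\le a\}$ and $C\cap\{f\ge a+R\}$ has fewer than $\rho$ points and no shared point.

Suppose it is the second. The interval $[a+R,a+2R]$ contains $\lfloor R/w\rfloor\ge\rho$ disjoint open intervals of length $w$. One of them, say $(t,t+w)$, contains no value of $f$ on $C$. Then $C\cap\{f\ge t+w\}$ is a cap that contains $z'$ and not $z$. If it is the first set, the same argument with $-f$ and the interval $[a-R,a]$ of values of $f$ gives a cap that contains $z$ and not $z'$.

\emph{Step 2: every outer atom is balanced.} Let $K_0$ be a cap of $C$. The only cell that can meet $K_0$ is $C$. By \eqref{eq:quarter} and Lemma \ref{lem:basic}(a),
$$
u(K_0,Z\setminus K_0)\le u(K_0,Z\setminus C)+u(K_0,C\setminus K_0)\le\frac14+\frac1w\le\frac12.
$$
Every cap $K$ of $C$ satisfies $u(K\cap K_0,K_0\setminus K)\le1/w\le1/(2\sqrt h)$. Lemma \ref{lem:iso}, applied to the sets $K\cap K_0$ inside $V_0=K_0$, shows that the atoms contained in $K_0$ are balanced.

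\emph{Step 3: the remaining points can be matched.} Let $X_1\subset X$ and $Y_1\subset Y$ consist of the points in no outer atom. By Step 2 they have the same size $k_1$. Take $S\subset X_1$, and let $T$ be the set of points of $Y_1$ at distance more than $3R$ from every point of $S$. The points of $X_1\cup Y_1$ in a given cell lie in one atom. So, by Step 1, no cell meets both $S$ and $T$.

Enlarge these sets to $S^+$ and $T^+$ as follows. For each outer atom, add its $X$-points to $S$ if its cell meets the original set $S$, and otherwise add its $Y$-points to $T$. The added points are not shared, so still no cell meets both sets. The outer atoms are balanced, so exactly $k-k_1$ points were added. By \eqref{eq:quarter} and Lemma \ref{lem:basic}(b),
$$
\#S+\#T+(k-k_1)=\#S^++\#T^+\le k.
$$
Hence $\#S\le\#(Y_1\setminus T)$. This is Hall's condition for matching $X_1$ to $Y_1$ within distance $3R$.

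Match the points of each outer atom arbitrarily within that atom. We obtain
\begin{equation}\label{eq:first}
d(M,\tilde M)\le3R=15A_1h^2k^{1/3},
\end{equation}
which proves \eqref{eq:up1}.

\subsubsection*{The bound with separation}

Write $\Delta=\Delta(M)$, and let $A_2\ge60A_1$ be a large absolute constant. If $\Delta\le A_2h^2k^{1/3}$, then \eqref{eq:first} already gives $d(M,\tilde M)=O(h^6k/\Delta^2)$. So assume $\Delta>A_2h^2k^{1/3}$. By \eqref{eq:first}, we can divide $Z$ into \emph{pairs} $\{x_j,y_j\}$, with $x_j\in X$, $y_j\in Y$ and $\dist(x_j,y_j)\le\Delta/4$. Points in different pairs are at least $\Delta/2$ apart.

Suppose first that $\Delta^2\ge16k$. We have $|W_{x_j,y_i}|\le2/\Delta$ for $i\ne j$, and the rows of $W$ are unit vectors. Therefore
$$
\dist(x_j,y_j)\le|W_{x_j,y_j}|^{-1}\le(1-4k/\Delta^2)^{-1/2}\le1+4k/\Delta^2,
$$
as required. From now on assume $\Delta^2<16k$.

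\emph{Step 1: on a small set, $W$ nearly respects the pairs.} Let $W^\circ$ be $W$ with its entries inside pairs replaced by zero. Put $N_0=\Delta^2/(A_3h^4)$, with $A_3$ a large absolute constant. We claim that
\begin{equation}\label{eq:off}
\|W^\circ_{Z_0,Z_0}\|\le\frac1{4\sqrt h}\qquad\text{whenever }\#Z_0\le N_0.
\end{equation}
For nonempty $Z_0$, apply Lemma \ref{lem:cover} with $\rho=1$, $w=32Ah^{3/2}$ and $r=\Delta/(10h)$. The condition $r\ge4hw$ holds for $A_2$ large, because $h^{3/2}=O(k^{1/3})$. The cells have diameter less than $\Delta/2$, so each lies in a single pair. If no pair meets both $S$ and $T$, with $S,T\subset Z_0$, then for $A_3$ large
$$
u(S,T)\le\frac1{32\sqrt h}+\frac{10A\sqrt{2h^3N_0}}\Delta\le\frac1{16\sqrt h}.
$$
Now split $Z_0$ into $S$ and $T$ by tossing an independent fair coin for each pair. The matrix $W_{S,T}$, padded with zeros, has expectation $\frac14W^\circ_{Z_0,Z_0}$. This proves \eqref{eq:off}.

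\emph{Step 2: distant points can be separated.} Put $\beta=12\sqrt h$ and $\ell=4\beta(1+2k/N_0)$. We claim that any two points at distance at least $\ell$ are separated by a set $K$ with $u(K,Z\setminus K)\le1/(2\sqrt h)$.

Let $f(z')-f(z)\ge\ell$ with $f\in\F$. The interval $[f(z),f(z')]$ contains at least $2k/N_0$ disjoint open intervals of length $4\beta$. So it contains one, say $(t-2\beta,t+2\beta)$, for which $Z_0=\{t-2\beta<f<t+2\beta\}$ has at most $N_0$ points. Define $K$ by these rules:
\begin{itemize}
\item $x_j\in K$ exactly when $f(x_j)>t$;
\item if $|f(x_j)-f(y_j)|\le\beta$, then $y_j\in K$ exactly when $x_j\in K$;
\item otherwise, $y_j\in K$ exactly when $f(y_j)>t$.
\end{itemize}
Then $f\ge t-\beta$ on $K$ and $f\le t+\beta$ on $K^c=Z\setminus K$. In particular $z'\in K$ and $z\notin K$. Also $f\ge t+2\beta$ on $K\setminus Z_0$ and $f\le t-2\beta$ on $K^c\setminus Z_0$. By Lemma \ref{lem:basic}(a),
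$$
u(K\setminus Z_0,K^c)\le1/\beta,\qquad u(K\cap Z_0,K^c\setminus Z_0)\le1/\beta.
$$
It remains to bound the block of $W$ with rows $K\cap Z_0$ and columns $K^c\cap Z_0$. A pair separated by $K$ has $|f(x_j)-f(y_j)|>\beta$, hence $|W_{x_j,y_j}|\le1/\beta$. Each row and column contains at most one such entry, and the other entries form a submatrix of $W^\circ_{Z_0,Z_0}$. Adding the bounds gives
$$
u(K,K^c)\le\frac3\beta+\frac1{4\sqrt h}=\frac1{2\sqrt h}.
$$

\emph{Step 3: the matching.} Apply Lemma \ref{lem:iso} with $V_0=Z$ to the family of all sets obtained in Step 2. Its atoms are balanced and have diameter less than $\ell$. Matching within the atoms gives
$$
d(M,\tilde M)\le\ell=O\big(h^{1/2}+h^{9/2}k/\Delta^2\big)=O\big(h^{9/2}k/\Delta^2\big),
$$
where the last step uses $\Delta^2<16k$. This proves \eqref{eq:up2}. \qed

\subsection{Proof of Theorem \ref{teo:most}}

We may assume $R\ge40Ah^3$, since otherwise the stated number of exceptions exceeds $k$. Apply Lemma \ref{lem:cover} to $Z_0=Z$ with $\rho=1$, $w=2Ah$ and $r=R/(5h)$. Take $S\subset X$, and let $T$ be the set of points of $Y$ at distance more than $R$ from every point of $S$. No cell meets both sets, so $W_{S,T}=\Gamma_1+\Gamma_2$ with $\|\Gamma_1\|\le1/2$.

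By Lemma \ref{lem:basic}(b), $\Gamma_2$ has at least $\#S+\#T-k$ singular values that are at least $1/2$. Hence
$$
\#S-\#(Y\setminus T)\le4\|\Gamma_2\|_F^2\le1800\,kh^4/R^2.
$$
By the defect form of Hall's theorem, there is a matching within distance $R$ that omits at most this many points of $X$. \qed

\subsection{Proof of Lemma \ref{lem:cover}}\label{app:cover}

\subsubsection*{Construction of the cells}

We grow a binary tree. Each node carries a set $C\subset Z_0$, a set of \emph{marked} points of $C$, and a positive integer \emph{mass} for each point of $C$. The total mass at a node will always be at most $N$. The root carries $Z_0$, with no marks and unit masses. During the construction, a subset of a node counts as substantial if it has at least $\rho$ points or a marked point.

A node is a leaf if there are no $f\in\F$ and $a\in\R$ for which $C\cap\{f\le a\}$ and $C\cap\{f\ge a+R\}$ are both substantial. Otherwise choose such $f$ and $a$. Replacing $(f,a)$ by $(-f,-a-R)$ if necessary, assume that $C\cap\{f>a+R/2\}$ has mass at most $N/2$.

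For $0\le i\le h$, put $a_i=a+R/2+2ri$, and let $g_i$ be the mass of $C\cap\{f>a_i\}$. We have $g_0<2^h$. We also have $g_h\ge1$, since $a_h<a+R$. So there is an $i<h$ with
\begin{equation}\label{eq:double}
g_i\le2g_{i+1}.
\end{equation}
Call the points of $C\cap\{f>a_i\}$ \emph{active} at this node. The interval $(a_i+r,a_{i+1})$ contains at least $r/(2w)$ disjoint open intervals of length $w$. Choose one, say $(t,t+w)$, such that the \emph{slab} $C\cap\{t<f<t+w\}$ contains at most a fraction $2w/r$ of the active points.

The lower child is $C\cap\{f<t+w\}$ and the upper child is $C\cap\{f>t\}$. They inherit the marks and masses. In both children we then mark the points of the slab and double the mass of each active point.

The upper child has mass at most $2g_i\le N$. The lower child loses all the points with $f>a_{i+1}$, of mass $g_{i+1}$, and gains at most $g_i-g_{i+1}$ by doubling. By \eqref{eq:double}, its mass does not exceed that of its parent. So the bound on the total mass is preserved. Since $N\le2^h$, it follows that
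\begin{equation}\label{eq:active}
\text{each point of a leaf was active at no more than $h$ ancestors of that leaf.}
\end{equation}

Each child contains one of the two substantial sets and is disjoint from the other. So both children are substantial proper subsets of $C$, and the tree is finite. The cells are its leaves. A point of a leaf is marked exactly when it was passed to both children of some ancestor, that is, exactly when it is shared. The stopping rule therefore gives (i).

\subsubsection*{The number of cuts}

Let $m$ be the sum of the sizes of all slabs. The sizes of the leaves add up to $N+m$. Each point of a node belongs to some leaf below it. So, by \eqref{eq:active}, the number of active points, summed over all internal nodes, is at most $h(N+m)$. Hence
$$
m\le\frac{2wh}r(N+m)\le\frac{N+m}2.
$$
This gives $m\le N$, and then $m\le4hwN/r$. In particular, the number of active points summed over all internal nodes is at most $2hN$.

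A point lying in $j\ge2$ leaves contributes $j-1\ge j/2$ to $m$. So at most $2m$ leaves contain a shared point. At most $2N/\rho$ leaves have $\rho$ or more points. Unless the root is the only node, every leaf is substantial. In either case, the number $\nu$ of internal nodes satisfies
\begin{equation}\label{eq:nu}
\nu\le\frac{2N}\rho+\frac{8hwN}r.
\end{equation}

\subsubsection*{The effect of the cuts on $W$}

Fix a smooth function $\theta:\R\to[0,\pi/2]$, equal to $0$ on $(-\infty,0]$ and to $\pi/2$ on $[1,\infty)$. For an internal node $v$, cut with the function $f_v$ and the threshold $t_v$, put $\theta_v=\theta((f_v-t_v)/w)$. Define functions $\psi_v$ on $Z$ recursively. At the root, $\psi$ is the indicator of $Z_0$. The lower child of $v$ receives $\psi_v\cos\theta_v$ and the upper child receives $\psi_v\sin\theta_v$.

Each $\psi_v$ takes values in $[0,1]$ and is supported on the set carried by $v$. Moreover, $\psi_v^2$ is the sum of $\psi_C^2$ over the leaves $C$ below $v$. For internal $v$, write $\psi_v=\psi_v^++\psi_v^-$, where $\psi_v^+$ is the restriction to the active points. By \eqref{eq:active}, at every point,
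\begin{equation}\label{eq:squares}
\sum_v(\psi_v^+)^2\le h\sum_C\psi_C^2\le h,\qquad\sum_v(\psi_v^-)^2\le\nu.
\end{equation}
Here and below $v$ runs over the internal nodes and $C$ over the leaves.

For $z,z'\in Z_0$, telescoping along the tree gives
$$
1-\sum_C\psi_C(z)\psi_C(z')=\sum_v\psi_v(z)\psi_v(z')\big(1-\cos(\theta_v(z)-\theta_v(z'))\big).
$$
If no cell meets both $S$ and $T$, the left side equals one on $S\times T$. So $W_{S,T}$ is the $S\times T$ block of $\sum_v\psi_vD_v\psi_v$, where
$$
(D_v)_{z,z'}=W_{z,z'}\big(1-\cos(\theta_v(z)-\theta_v(z'))\big).
$$
We need two estimates on $D_v$.

First, let $\phi$ be $\cos\theta$ or $\sin\theta$. Its derivative is smooth and compactly supported, so it equals $\int\gamma(\xi)e^{\mathrm i\xi x}d\xi$ for an integrable function $\gamma$. Then
$$
\phi(x)-\phi(y)=(x-y)\int_0^1\!\!\int_\R\gamma(\xi)\,e^{\mathrm i\lambda\xi x}\,e^{\mathrm i(1-\lambda)\xi y}\,d\xi\,d\lambda.
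$$
Applied entrywise, this shows that $\|[\phi(g),W]\|\le\|\gamma\|_{L^1}\|[g,W]\|$ for every real function $g$ on $Z$. Since
$$
2D_v=[\cos\theta_v,[\cos\theta_v,W]]+[\sin\theta_v,[\sin\theta_v,W]],
$$
the hypothesis \eqref{eq:comm} gives $\|D_v\|\le A/w$ for an absolute constant $A$, which we take to be at least $6$.

Second, let $I_v$ be the indicator of the inactive points of $v$. These points satisfy $f_v\le t_v-r$ and $\theta_v=0$, so $D_vI_v=(1-\cos\theta_v)WI_v$. The function $1-\cos\theta_v$ takes values in $[0,1]$ and is supported on $\{f_v>t_v\}$. By Lemma \ref{lem:basic}(a),
\begin{equation}\label{eq:deep}
\|D_vI_v\|\le1/r,\qquad I_vD_vI_v=0.
\end{equation}

The second identity in \eqref{eq:deep} shows that
$$
\sum_v\psi_vD_v\psi_v=\sum_v\psi_v^+D_v\psi_v^++(\Xi+\Xi'),\qquad\text{where}\quad\Xi=\sum_v\psi_v^+(D_vI_v)\psi_v^-.
$$
Let $\Gamma_1$ and $\Gamma_2$ be the $S\times T$ blocks of the two terms on the right. For real functions $p_v,q_v$ and matrices $B_v$, the Cauchy--Schwarz inequality gives
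$$
\Big\|\sum_vp_vB_vq_v\Big\|\le\max_v\|B_v\|\;\Big\|\sum_vp_v^2\Big\|^{1/2}\Big\|\sum_vq_v^2\Big\|^{1/2}.
$$
With \eqref{eq:squares} and \eqref{eq:deep}, this yields $\|\Gamma_1\|\le Ah/w$ and $\|\Gamma_2\|\le2\sqrt{h\nu}/r$. By \eqref{eq:nu}, these imply the first two bounds in (ii).

Finally, each row of $D_vI_v\psi_v^-$ has Euclidean norm at most $1/r$. By Cauchy--Schwarz and \eqref{eq:squares}, row $z$ of $\Xi$ has squared norm at most $h/r^2$ times the number of nodes at which $z$ is active. Summing over $z$ gives $\|\Xi\|_F^2\le2h^2N/r^2$. Hence $\|\Gamma_2\|_F\le2\|\Xi\|_F\le3h\sqrt N/r$. \qed

\end{document}
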